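\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\pd}{\partial}

\title{Adaptive Regulation to Invariant Sets\\ with One Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Tyukin, Efimov and van Leeuwen on
adaptive regulation to invariant sets, with one necessary correction. The
uncertainty is matched, the regressor is $C^1$, and the parameters are a bounded
solution of a known nonexpansive exosystem. The nominal system satisfies the
non-strict Lyapunov inequality used in the original argument, and the target is
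the largest invariant set on which its decay term vanishes. A state filter with
one adaptive gain lets us obtain boundedness and regulation from a single
Lyapunov function. Parameter convergence under ordinary persistent excitation
follows when the exosystem has no nonconstant solution bounded on the whole time
axis. For every other nonexpansive exosystem we show that this part of the
original statement is false, and we prove it under excitation along the
exosystem instead.
\end{abstract}

\section{Introduction}

When the goal of control is an invariant set, such as a periodic orbit, the
nominal design often comes with only a non-strict Lyapunov function. A
certainty-equivalence adaptive controller based on that function may then fail to
reach the goal. For equilibria this obstacle was treated by \citet{POM} and
\citet{AO}. The theorem of \citet{TEL}, a paper referred to below as TEL, deals
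with invariant sets, and allows the parameters to be generated by a known
exosystem. It uses the adaptation algorithms in finite form and the embedding
technique of \citet{TPL}; see also \citet{Book}.

The argument in TEL has four stages. A virtual algorithm is analysed with two
functionals that contain integrals of future errors. An exponential estimate is
derived for the unperturbed parameter error. An adaptive observer, carrying a
second estimate of all the parameters, is analysed with a third Lyapunov
function. Finally, three more states and a fourth function are introduced in
order to apply the invariance principle.

Our first contribution is to replace these stages by one differential inequality
and one passage to the limit. The control input and the adaptation algorithm are
those of TEL. We change only the auxiliary system, which the theorem leaves us
free to choose. All errors caused by replacing the state by its filtered copy are
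collected in one known scalar $D$, and the gain of the filter is the integral of
$D$. As in TEL, the controller needs no bound on the parameters.

The ingredients have a history. A gain that integrates a squared error belongs to
high-gain adaptive stabilization \citep{WB} and was used in observers by
\citet{BA}; the term $(\nu-c)^2$ below is the usual Lyapunov term for such a
gain. The closest architecture is that of \citet{KSA}, who combine a filter with
one dynamic scaling parameter. We do not scale the estimation error. The limit
argument is that of \citet{LaSalle}. What we add is the choice of $D$ that makes
a single Lyapunov function sufficient.

Our second contribution is a correction. TEL also asserts that persistent
excitation implies parameter convergence. We prove this for every non-oscillating
exosystem (Definition~\ref{def:entire}), in particular for constant parameters.
For every oscillating exosystem we exhibit a plant for which the assertion fails,
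whatever the auxiliary system. In that case our proof gives convergence under
excitation along the exosystem, a condition in the spirit of the classical link
between excitation and observability \citep{Anderson}. Some hypotheses of TEL must
also be taken in the form in which its proofs use them. Remark~\ref{rem:reading}
lists these points.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states and
proves the results, and Section~\ref{sec:concl} compares the two controllers. We
write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The symbols
$L_2$ and $L_\infty$ denote the square integrable and the bounded functions on
$[0,\infty)$.

\section{Problem formulation}\label{sec:problem}

\begin{defn}\label{def:entire}
A solution of a differential equation is \emph{entire} if it is defined for all
$t\in\Real$. A vector field $S$ on $\Real^d$ is \emph{non-oscillating} if every
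bounded entire solution of $\dot\eta=S(\eta)$ is constant, and \emph{oscillating}
otherwise.
\end{defn}

For example, $S=0$ is non-oscillating, and so is every linear $S$ without nonzero
imaginary eigenvalues.

\begin{defn}\label{def:pe}
A continuous matrix function $a(t)$ with $d$ columns is \emph{persistently
exciting} if, for some $\delta,T>0$,
\[
\int_t^{t+T}a(s)^Ta(s)\,ds\ge\delta I_d\quad\text{for all } t\ge0 .
\]
It is \emph{exciting along $S$} if, for any two distinct bounded entire solutions
$\eta_1,\eta_2$ of $\dot\eta=S(\eta)$, there is $T>0$ such that
\begin{equation}\label{eq:exc}
\liminf_{t\to\infty}\int_0^T\|a(t+s)(\eta_1(s)-\eta_2(s))\|^2\,ds>0 .
\end{equation}
\end{defn}

The first notion is the one used in TEL. If $S$ is non-oscillating it implies the
second, because $\eta_1-\eta_2$ is then a nonzero constant.

The plant and the exosystem are
\begin{equation}\label{eq:plant}
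\dot x=f(x)+G_u(\phi(x)\theta+u),\qquad \dot\theta=S(\theta).
\end{equation}
Here $x\in\Real^n$ is measured, $u\in\Real^m$, $G_u\in\Real^{n\times m}$, $f$ is
continuous, and $\phi:\Real^n\to\Real^{m\times d}$ and $S:\Real^d\to\Real^d$ are
$C^1$. The unknown parameter $\theta(t)$ evolves in a bounded set
$\Theta\subset\Real^d$. The state is to be brought to a target set
$\Omega^*\subset\Real^n$. The assumptions are numbered as in TEL.

\begin{assume}\label{a:target}
The set $\Omega^*$ is compact.
\end{assume}

\begin{assume}\label{a:S}
For some $H=H^T>0$ and all $\theta\in\Real^d$,
$\;H\frac{\pd S}{\pd\theta}+\frac{\pd S}{\pd\theta}^TH\le0$.
\end{assume}

Integration along the segment from $\eta_2$ to $\eta_1$ gives
\begin{equation}\label{eq:mono}
(\eta_1-\eta_2)^TH(S(\eta_1)-S(\eta_2))\le0\qquad(\eta_1,\eta_2\in\Real^d).
\end{equation}
Thus the exosystem is nonexpansive in the norm $\|\eta\|_H=(\eta^TH\eta)^{1/2}$.

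\begin{assume}\label{a:nominal}
A feedback $u_0(x)$ is given for which $f_0=f+G_uu_0$ is continuous and
$\Omega^*$ lies in the union of the $\omega$-limit sets of
\begin{equation}\label{eq:nominal}
\dot x=f_0(x).
\end{equation}
\end{assume}

The nominal system (\ref{eq:nominal}) is subject either to
Assumptions~\ref{a:inv}--\ref{a:bound} or to Assumption~\ref{a:gain}.

\begin{assume}\label{a:inv}
For a $C^1$ function $\psi:\Real^n\to\Real$ and a continuous function
$\varphi:\Real\to\Real$, the target $\Omega^*$ is the largest invariant set of
(\ref{eq:nominal}) in $\Omega_\psi=\{x:\varphi(\psi(x))=0\}$. In particular, it
contains every bounded entire solution of (\ref{eq:nominal}) that lies in
$\Omega_\psi$.
\end{assume}

\begin{assume}\label{a:lyap}
The function $Q(s)=\int_0^s\varphi(\sigma)\,d\sigma$ is nonnegative and tends to
infinity as $|s|\to\infty$. For some $b\in(0,1]$ and all $x$,
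\begin{equation}\label{eq:decay}
\varphi(\psi(x))\frac{\pd\psi}{\pd x}f_0(x)\le-b\,\varphi^2(\psi(x)).
\end{equation}
\end{assume}

\begin{assume}\label{a:bound}
A trajectory $x(t)$ of (\ref{eq:plant}) is bounded on its interval of existence
whenever $\psi(x(t))$ is.
\end{assume}

\begin{assume}\label{a:gain}
The system $\dot x=f_0(x)+w(t)$, $w\in C^1$, has finite $L_2\to L_\infty$ gain.
In particular, a solution on $[0,t^*)$ is bounded if $w$ is square integrable
there. The set $\Omega^*$ contains every bounded entire solution of
(\ref{eq:nominal}).
\end{assume}

\begin{rem}\label{rem:reading}
This formulation differs from the wording of TEL as follows.

(a) We state the regularity that TEL uses: its algorithm differentiates $\phi$,
and its proofs treat $f_0$ and $\varphi$ as continuous and $\theta(t)$ as
bounded. Its growth condition on $Q$ serves to bound $\psi$, so we read it in
both directions.

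(b) TEL prints $\psi\frac{\pd\psi}{\pd x}f_0\le-\beta(x)\varphi(\psi)\psi$ with
$\inf\beta>0$, and uses (\ref{eq:decay}) in its proof. If $s\varphi(s)\ge0$ for
all $s$, the printed inequality implies (\ref{eq:decay}): multiply by
$\varphi(\psi)/\psi$, and note that $\varphi(0)=0$ since $Q$ is minimal at $0$.
Otherwise, replace $\varphi(s)$ by $0$ wherever $s\varphi(s)<0$. Then
Assumption~\ref{a:lyap} holds, and our proof applies with $\Omega_\psi$ enlarged
to $\{\psi\varphi(\psi)\le0\}$. Some enlargement is unavoidable. Take $n=1$,
$\phi=0$, $\psi=x$, $\varphi(s)=s(s-2)(s-3)$, with $f_0=0$ on $[2,3]$ and
$f_0=-\varphi$ elsewhere. The printed conditions hold with $\Omega^*=\{0,2,3\}$,
but $x=5/2$ stays at rest.

(c) In Assumption~\ref{a:inv}, TEL writes an inclusion of $\Omega^*$ in a union
of limit sets and explains it as maximality. In Assumption~\ref{a:gain} it writes
only the inclusion. We require maximality in both, as its use of the invariance
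principle does. The inclusion alone is insufficient: take $f_0=x-x^3$, $\phi=0$
and $\Omega^*=\{1\}$.
\end{rem}

The problem is to find a dynamic feedback, driven by $x$ alone, that keeps all
variables bounded and makes the distance from $x(t)$ to $\Omega^*$ tend to zero.

\section{Main Results}\label{sec:main}

Let $\kappa:\Real^n\to\Real$ be a $C^1$ function, and put
\[
\alpha=G_u\phi,\qquad \rho=1+\kappa^2,\qquad \Psi=\rho\,\alpha^T .
\]
The controller of TEL consists of an auxiliary system
\begin{equation}\label{eq:aux}
\dot\xi=f_\xi(x,\xi,\nu),\qquad\dot\nu=f_\nu(x,\xi,\nu),\qquad\xi\in\Real^n,
\end{equation}
together with the control input and adaptation algorithm
\begin{equation}\label{eq:alg}
\begin{split}
u&=u_0(x)-\phi(\xi)\hat\theta,\qquad
\hat\theta=H^{-1}\Psi(\xi)x+\hat\theta_I,\\
\dot{\hat\theta}_I&=S(\hat\theta)
-H^{-1}\Big(\frac{\pd\Psi(\xi)}{\pd\xi}f_\xi(x,\xi,\nu)\Big)x
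-H^{-1}\Psi(\xi)f_0(x).
\end{split}
\end{equation}
The bracket is the derivative of the matrix $\Psi$ in the direction $f_\xi$. TEL
allows $\nu\in\Real^d$. We need only a scalar $\nu$, so the remaining components
may be kept constant.

\begin{thm}\label{thm:one}
Let system (\ref{eq:plant}) satisfy Assumptions~\ref{a:target}--\ref{a:bound},
and let $\kappa\in C^1$ satisfy $\|\pd\psi/\pd x\|\le|\kappa(x)|$. Then there is
an auxiliary system (\ref{eq:aux}), with continuous right-hand side and
independent of $\Theta$, such that for all initial values of
$x,\xi,\nu,\hat\theta_I$ every maximal solution of (\ref{eq:plant}),
(\ref{eq:aux}), (\ref{eq:alg}) exists on $[0,\infty)$ and has these properties:

1) $x,\hat\theta,\xi,\nu\in L_\infty$;

2) $\operatorname{dist}(x(t),\Omega^*)\to0$ as $t\to\infty$;

3) $\hat\theta(t)-\theta(t)\to0$ if $G_u\phi(\xi(t))$ is exciting along $S$. In
particular, this holds if $G_u\phi(\xi(t))$ is persistently exciting and $S$ is
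non-oscillating.
\end{thm}

\begin{thm}\label{thm:two}
The conclusions of Theorem~\ref{thm:one} also hold, with $\kappa\equiv0$, under
Assumptions~\ref{a:target}--\ref{a:nominal} and~\ref{a:gain}.
\end{thm}

TEL states the last sentence of 3) without any restriction on $S$. The
restriction is exactly the necessary one.

\begin{prop}\label{prop:sharp}
Let $S$ be oscillating and satisfy Assumption~\ref{a:S}. Then there is a system
(\ref{eq:plant}) with this $S$, satisfying all hypotheses of
Theorem~\ref{thm:one}, for which no auxiliary system guarantees 1), 2) and the
implication
\[
G_u\phi(\xi(t))\text{ is persistently exciting}\ \Longrightarrow\
\hat\theta(t)-\theta(t)\to0 .
\]
\end{prop}

Subsections~\ref{sub:design}--\ref{sub:proof} contain the whole proof of both
theorems. They use neither Assumption~\ref{a:target} nor the inclusion in
Assumption~\ref{a:nominal}. The proposition is proved separately in
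Subsection~\ref{sub:sharp}.

\subsection{Design of the extension}\label{sub:design}

Let $e=x-\xi$, and measure the mismatch between $x$ and $\xi$ by
\begin{equation}\label{eq:D}
D(x,\xi)=\|e\|^2+\rho(\xi)\|\alpha(x)-\alpha(\xi)\|^2
+\varphi^2(\psi(x))\,(\kappa(x)-\kappa(\xi))^2 .
\end{equation}
The auxiliary system is
\begin{equation}\label{eq:filter}
\dot\xi=f_0(x)+\nu D\,\frac{e}{\|e\|^2},\qquad \dot\nu=D,
\end{equation}
where $De/\|e\|^2$ is taken to be $0$ at $e=0$. Since $\alpha$ and $\kappa$ are
$C^1$, we have $D=O(\|e\|^2)$ on bounded sets, so the right-hand side is
continuous. For Theorem~\ref{thm:two} we put $\psi=\varphi=\kappa=0$ and $b=1$.
Then $Q=0$, $\Omega_\psi=\Real^n$, and (\ref{eq:decay}) holds trivially.

Write $w=\alpha(x)\theta-\alpha(\xi)\hat\theta$ for the uncompensated
uncertainty. Substituting $u$ in (\ref{eq:plant}) and differentiating
$\hat\theta$ in (\ref{eq:alg}), we obtain
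\begin{equation}\label{eq:closed}
\dot x=f_0(x)+w,\qquad
\dot e=w-\nu D\frac{e}{\|e\|^2},\qquad
\dot{\hat\theta}=S(\hat\theta)+\rho(\xi)H^{-1}\alpha(\xi)^Tw .
\end{equation}
Hence $X=(x,\xi,\nu,\theta,\hat\theta)$ solves an autonomous system with
continuous right-hand side. We do not need uniqueness of its solutions.

\subsection{The Lyapunov inequality}\label{sub:lyap}

\begin{lem}\label{lem:V}
In the setting of either theorem, let $M=\sup_{\theta\in\Theta}\|\theta\|$,
$c=M^2+3$, and
\[
V=\tfrac12\|e\|^2+\tfrac12(\nu-c)^2+\|\theta-\hat\theta\|_H^2+b\,Q(\psi(x)).
\]
Then, along every solution of the closed loop,
\begin{equation}\label{eq:Vdot}
\dot V\le-W,\qquad W=\tfrac12b^2\varphi^2(\psi(x))+\tfrac12\|w\|^2+D .
\end{equation}
\end{lem}

\begin{proof}
We make three estimates, each using one term of (\ref{eq:D}). First, by
(\ref{eq:filter}) and (\ref{eq:closed}),
\begin{equation}\label{eq:est1}
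\frac{d}{dt}\Big(\tfrac12\|e\|^2+\tfrac12(\nu-c)^2\Big)
=e^Tw-\nu D+(\nu-c)D\le\sqrt D\,\|w\|-cD .
\end{equation}
Second, $\alpha(\xi)(\theta-\hat\theta)=w-\varepsilon$, where
$\varepsilon=(\alpha(x)-\alpha(\xi))\theta$ satisfies
$\rho(\xi)\|\varepsilon\|^2\le M^2D$. By (\ref{eq:mono}) and
$2\varepsilon^Tw\le\|\varepsilon\|^2+\|w\|^2$,
\begin{equation}\label{eq:est2}
\frac{d}{dt}\|\theta-\hat\theta\|_H^2\le-2\rho(\xi)(w-\varepsilon)^Tw
\le-(1+\kappa^2(\xi))\|w\|^2+M^2D .
\end{equation}
Third, abbreviate $\varphi(\psi(x))$ to $\varphi$. Then
$\|\varphi\,\pd\psi/\pd x\|\le|\varphi\,\kappa(x)|\le|\varphi\,\kappa(\xi)|+\sqrt D$.
By (\ref{eq:decay}) and $b\le1$,
\begin{equation}\label{eq:est3}
\begin{split}
\frac{d}{dt}\,b\,Q(\psi(x))
&\le-b^2\varphi^2+b\,|\varphi\,\kappa(\xi)|\,\|w\|+\sqrt D\,\|w\|\\
&\le-\tfrac12b^2\varphi^2+\tfrac12\kappa^2(\xi)\|w\|^2+\sqrt D\,\|w\| .
\end{split}
\end{equation}
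Adding (\ref{eq:est1})--(\ref{eq:est3}) gives
\[
\dot V\le-\tfrac12b^2\varphi^2-\|w\|^2+2\sqrt D\,\|w\|-3D .
\]
Since $2\sqrt D\,\|w\|\le\frac12\|w\|^2+2D$, this implies (\ref{eq:Vdot}).
\end{proof}

The unknown number $M$ enters only through $c$, which appears in $V$ and not in
the controller.

\subsection{Passage to the limit (proof of Theorems~\ref{thm:one},
\ref{thm:two})}\label{sub:proof}

Let $X$ be a maximal solution, defined on $[0,t^*)$. All four terms of $V$ are
nonnegative. By Lemma~\ref{lem:V} each of them is bounded, and
$\int_0^{t^*}W\,dt<\infty$. So $e$, $\nu$, $\hat\theta$ and $Q(\psi(x))$ are
bounded, and $w$ is square integrable. In Theorem~\ref{thm:one}, $x$ is then
bounded by Assumptions~\ref{a:lyap} and~\ref{a:bound}. In Theorem~\ref{thm:two}
it is bounded by Assumption~\ref{a:gain}, since $w$ is a $C^1$ function of time.
Therefore $X$ is bounded and $t^*=\infty$. This is statement 1).

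Take any sequence $t_k\to\infty$. Both $X$ and $\dot X$ are bounded. By the
Arzel\`a--Ascoli theorem, after passing to a subsequence, $X(t_k+\cdot)$
converges uniformly on compact intervals to a bounded function
$\bar X=(\bar x,\bar\xi,\bar\nu,\eta_1,\eta_2)$ on $\Real$. Passing to the limit
in the integral form of the equations shows that $\bar X$ is an entire solution.
The function $W$ is continuous in $X$, nonnegative, and integrable along $X(t)$,
so it vanishes along $\bar X$. Thus $w=0$ and $\varphi(\psi)=0$ along $\bar X$.
By (\ref{eq:plant}) and (\ref{eq:closed}), this means
\begin{gather}
\dot{\bar x}=f_0(\bar x),\qquad \bar x(\Real)\subset\Omega_\psi,\label{eq:lim1}\\
\dot\eta_1=S(\eta_1),\qquad\dot\eta_2=S(\eta_2),\qquad
\alpha(\bar\xi)(\eta_1-\eta_2)\equiv0.\label{eq:lim2}
\end{gather}
By (\ref{eq:lim1}) and Assumption~\ref{a:inv} or~\ref{a:gain}, we have
$x(t_k)\to\bar x(0)\in\Omega^*$. By (\ref{eq:lim2}), for every $T>0$,
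\[
\int_0^T\|\alpha(\xi(t_k+s))(\eta_1(s)-\eta_2(s))\|^2\,ds\to0 .
\]
If $\alpha(\xi(t))$ is exciting along $S$, then (\ref{eq:exc}) forces
$\eta_1=\eta_2$, so $\hat\theta(t_k)-\theta(t_k)\to0$. Every sequence tending to
infinity has a subsequence with these properties, which proves 2) and 3).
\hfill$\square$

\subsection{Oscillating parameters (proof of
Proposition~\ref{prop:sharp})}\label{sub:sharp}

TEL derives parameter convergence by writing a transition matrix as a product of
two matrix exponentials, although the matrices involved need not commute. We show
that the conclusion itself fails: two different parameter trajectories can
produce the same state trajectory under persistent excitation. Let $J$ be the
rotation of $\Real^2$ by $\pi/2$. The basic case is $S(\theta)=J\theta$, for
which the first step can be skipped.

\medskip\noindent\emph{Step 1: the exosystem rotates a disc.}
This is an instance of the structure theory of contraction semigroups
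\citep{DS}; we include the argument. By (\ref{eq:mono}) and the existence of a
bounded solution, the flow $\Phi_t$ of $S$ is defined for all $t\ge0$, and it is
nonexpansive in $\|\cdot\|_H$. Let $A$ be the closure of a nonconstant bounded
entire orbit, so that $\Phi_t(A)=A$. A nonexpansive map of a compact metric space
onto itself is an isometry \citep[Theorem~1.6.15]{BBI}. Hence, for a convex
combination $\eta=\sum\lambda_ia_i$ of points of $A$, the weighted families
$(a_i)$ and $(\Phi_ta_i)$ have the same variance. It follows that
\[
\Big\|\Phi_t\eta-\sum\lambda_i\Phi_ta_i\Big\|_H^2
=\sum\lambda_i\|\Phi_t\eta-\Phi_ta_i\|_H^2-\sum\lambda_i\|\eta-a_i\|_H^2\le0 .
\]
So each $\Phi_t$ is an affine isometry of the convex hull of $A$ onto itself. It
fixes the centroid $\eta^*$, which lies in the relative interior of the hull. The
linear parts have a nonzero $H$-skew generator, and this generator rotates some
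plane. After a linear change of the parameter coordinates, therefore, there is
$\omega>0$ such that
\[
\eta^*+(e^{\omega Jt}q,\,0)\ \text{ solves }\dot\eta=S(\eta)
\quad\text{for all } q\in\Real^2,\ \|q\|\le2 .
\]
Let $\Theta$ be the disc filled by these solutions.

\medskip\noindent\emph{Step 2: the plant.}
Let $x=(p,y)\in\Real^2\times\Real^d$ and $h(p)=\max\{\|p\|^2-1,0\}$, and consider
\[
\dot p=\omega Jp-h(p)p,\qquad \dot y=-y+\phi(x)\theta+u,\qquad
\phi(x)=\operatorname{diag}(pp^T,I_{d-2}).
\]
Take $u_0=0$, $\psi=h^2+\|y\|^2$, $\varphi(s)=s$ and $\kappa=3(1+\|x\|^2)^2$. The
function $\psi$ is $C^1$, nonnegative and radially unbounded, and
\[
\frac{\pd\psi}{\pd x}f_0=-4h^2\|p\|^2-2\|y\|^2\le-2\psi,\qquad
\Big\|\frac{\pd\psi}{\pd x}\Big\|\le4\|x\|^3+2\|x\|\le\kappa .
\]
The set $\Omega^*=\Omega_\psi=\{\|p\|\le1,\ y=0\}$ consists of periodic orbits
and an equilibrium. All hypotheses of Theorem~\ref{thm:one} hold, both as stated
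here and as printed in TEL.

\medskip\noindent\emph{Step 3: the parameter cannot be identified.}
Start from $p(0)=(1,0)$, so that $p(t)=(\cos\omega t,\sin\omega t)$ for any
control. Fix an auxiliary system and a closed-loop solution with
$\theta=\eta^*+(p,0)$. Since $p^TJp=0$, replacing $\theta$ by $\eta^*+(p+Jp,0)$
leaves $\phi(x)\theta$ unchanged. This gives a second solution with the same
$x,\xi,\nu,\hat\theta$. The two parameter trajectories stay at distance $1$, so
$\hat\theta$ cannot approach both.

\medskip\noindent\emph{Step 4: regulation forces persistent excitation.}
Suppose that 1) and 2) hold, so that $\|\hat\theta\|\le K$ for some $K>0$ and
$y\to0$. Let a subscript $\circ$ denote the first two components of a vector, and
put $B=\xi_\circ\xi_\circ^T$. The equation for $y$ gives
\[
B\hat\theta_\circ=(1+p^T\eta^*_\circ)\,p-y_\circ-\dot y_\circ .
\]
For a unit vector $v\in\Real^2$, multiply by $(v^Tp)v^T$ and integrate over
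$[t,t+T_0]$, where $T_0=2\pi/\omega$. On the right, the term quadratic in $p$
gives $T_0/2$ and the cubic term gives $0$. The terms with $y_\circ$ and
$\dot y_\circ$ tend to zero uniformly in $v$, the latter after integration by
parts. On the left we use the symmetry of $B$ and the Cauchy--Schwarz inequality.
Hence there is $t_1\ge0$ such that, for all $t\ge t_1$ and all unit $v$,
\[
\frac{T_0}{4}\le K\sqrt{T_0}\,\Big(\int_t^{t+T_0}\|Bv\|^2\,ds\Big)^{1/2}.
\]
Since $\phi(\xi)=\operatorname{diag}(B,I_{d-2})$ and $G_u^TG_u=I_d$, the function
$G_u\phi(\xi(t))$ is persistently exciting, with $T=t_1+T_0$. By Step 3, the
implication in the proposition fails for at least one of the two solutions.
\hfill$\square$

\medskip
Steps 3 and 4 use only the form of $u$ and the fact that the controller is driven
by $x$. They therefore apply also to auxiliary systems that depend on $u$ or
$\hat\theta$, such as the observer of TEL.

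\section{Conclusion}\label{sec:concl}

Under the assumptions of Section~\ref{sec:problem}, both regulation theorems
follow from the single inequality (\ref{eq:Vdot}). Parameter convergence comes
from the same limit argument as regulation. Ordinary persistent excitation
guarantees it for all admissible plants exactly when the exosystem is
non-oscillating, and excitation along the exosystem suffices in every case.

The controller has $n+d+1$ states, against $n+2d$ in TEL. Unlike the observer of
TEL, the filter (\ref{eq:filter}) uses $|\varphi(\psi(x))|$, although any
continuous upper bound for this function would serve in (\ref{eq:D}). The gain
$\nu$ never decreases and may drift under measurement noise. We make no claim
about robustness or rates of convergence.

\begin{thebibliography}{99}

\bibitem[Anderson(1977)]{Anderson}
Anderson, B.~D.~O. (1977). Exponential stability of linear equations arising in
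adaptive identification. \emph{IEEE Trans. Automatic Control} 22, 83--88.

\bibitem[Astolfi and Ortega(2003)]{AO}
Astolfi, A. and R. Ortega (2003). Immersion and invariance: a new tool for
stabilization and adaptive control of nonlinear systems. \emph{IEEE Trans.
Automatic Control} 48, 590--606.

\bibitem[Bullinger and Allg\"ower(1997)]{BA}
Bullinger, E. and F. Allg\"ower (1997). An adaptive high-gain observer for
nonlinear systems. In: \emph{Proc. 36th IEEE Conference on Decision and Control}.

\bibitem[Burago et~al.(2001)]{BBI}
Burago, D., Yu. Burago and S. Ivanov (2001). \emph{A Course in Metric Geometry}.
American Mathematical Society.

\bibitem[Dafermos and Slemrod(1973)]{DS}
Dafermos, C.~M. and M. Slemrod (1973). Asymptotic behavior of nonlinear
contraction semigroups. \emph{J. Functional Analysis} 13, 97--106.

\bibitem[Karagiannis et~al.(2009)]{KSA}
Karagiannis, D., M. Sassano and A. Astolfi (2009). Dynamic scaling and observer
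design with application to adaptive control. \emph{Automatica} 45, 2883--2889.

\bibitem[LaSalle(1968)]{LaSalle}
LaSalle, J.~P. (1968). Stability theory for ordinary differential equations.
\emph{J. Differential Equations} 4, 57--65.

\bibitem[Panteley et~al.(2002)]{POM}
Panteley, E., R. Ortega and P. Moya (2002). Overcoming the detectability obstacle
in certainty equivalence adaptive control. \emph{Automatica} 38, 1125--1132.

\bibitem[Tyukin(2011)]{Book}
Tyukin, I. (2011). \emph{Adaptation in Dynamical Systems}. Cambridge University
Press.

\bibitem[Tyukin et~al.(2004)]{TEL}
Tyukin, I., D. Efimov and C. van Leeuwen (2004). Adaptive regulation to invariant
sets. arXiv:math/0412442.

\bibitem[Tyukin et~al.(2003)]{TPL}
Tyukin, I., D. Prokhorov and C. van Leeuwen (2003). Adaptive algorithms in finite
forms. arXiv:math/0309254.

\bibitem[Willems and Byrnes(1984)]{WB}
Willems, J.~C. and C.~I. Byrnes (1984). Global adaptive stabilization in the
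absence of information on the sign of the high frequency gain. In: \emph{Lecture
Notes in Control and Information Sciences} 62, Springer, 49--57.

\end{thebibliography}

\end{document}
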